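\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\title{A Sharp Logarithmic Bound on the Gap between Age of Information and Delay in Order-Preserving Quasi-Reversible Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how far the average Age of Information can lie from the mean delay in a Markovian quasi-reversible system that delivers all updates of a class in order. If the class has rate $\lambda$ and finite mean delay $\bar S$, the two differ by at most $\big(\frac54+\frac1\pi\ln(1+\lambda\bar S)\big)/\lambda$. This covers every class with a fixed route in a stable network of First-Come-First-Served (FCFS) exponential queues with Poisson sources and class-independent service rates, whatever routes the other classes take. We construct quasi-reversible FCFS queues that attain the bound in both directions, up to $O(1/\lambda)$. A gap of logarithmic order and of either sign also occurs in feed-forward networks of ordinary M/M/1 queues, once cross traffic may take forward short-circuits.
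\end{abstract}

\section{Introduction}
The Age of Information (AoI) at a destination is the time elapsed since the newest update it holds was generated. Its time average $\bar H$ is harder to find than the mean delay $\bar S$, because it involves the correlation between the delay of a packet and the preceding interarrival time.

Koukoutsidis \cite{kou} proposed to calculate $\bar H$ by treating a network path as a black box with two properties. The box is \emph{quasi-reversible}, so Poisson input gives Poisson output, and it is \emph{overtake-free}, so updates leave in order. The calculation there is for M/M/1 nodes. It excludes \emph{forward short-circuits}, by which cross traffic leaves the path and rejoins it further on.

We ask how much the two properties determine by themselves. For a class of rate $\lambda$, put
\[
L=\lambda\bar S,\qquad \Gamma=\lambda(\bar H-\bar S).
\]
Thus $L$ is the mean number of updates in transit, and $\Gamma$ is the gap between age and delay in mean interarrival times. The mean peak age \cite{costa} is $\bar S+1/\lambda$, so the age lies between the delay and the peak age exactly when $0\le\Gamma\le1$. An M/M/1 queue of load $\rho$ has $\Gamma=1-\rho^2$.

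For the systems defined in Sect.~\ref{s:model}, we prove in Sect.~\ref{s:bound} that
\begin{equation}\label{main}
|\Gamma|\le\frac54+\frac1\pi\ln(1+L).
\end{equation}
Only the class under study has to stay in order. The examples in Sect.~\ref{s:ex} show that little more can be said. For every $L\ge3$ and each sign, a specially designed queue has $\Gamma=\pm\frac1\pi\ln L+O(1)$, so (\ref{main}) is optimal up to its additive constant. There are also feed-forward networks of constant-rate M/M/1 queues, with forward short-circuits and arbitrarily large $L$, in which $\Gamma\le-c\ln L$, and others in which $\Gamma\ge c\ln L$. Here $c>0$ is an absolute constant that we do not optimize.

\section{Related work}
The expression of $\bar H$ through interarrival and sojourn times is due to Kaul, Yates and Gruteser \cite{kaul}. Two FCFS M/M/1 queues in tandem were solved in \cite{kam}. The solution contains an interaction term that is absent from the formula of \cite{kou}, so that formula is already known not to be exact.

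For longer paths, Chiariotti et al.\ \cite{chi} gave bounds for lines with cross traffic, and an approximation that treats waiting and interarrival times as independent. Miguelez et al.\ \cite{mig} bounded the unknown correlation by the Cauchy--Schwarz inequality. Their interval has half-width equal to the standard deviation of the delay before the last node, which is $\sqrt{n-1}/(\mu-\lambda)$ for $n$ nodes of rate $\mu$. In units of $1/\lambda$, this is of order $\sqrt L$ at fixed load and of order $L$ for fixed $n\ge2$. Bounds for one shared queue appear in \cite{inoue}. We know of no earlier bound that is logarithmic in $L$ and holds for every topology.

We borrow several ideas from other fields. Landau \cite{landau} showed that the $n$th partial sum of a power series bounded by 1 in the unit disc is bounded by $\sum_{k\le n}\binom{2k}{k}^216^{-k}\sim\frac1\pi\ln n$. His proof uses the square root of $1/(1-z)$. We use the same factorization, with one factor stopped in forward time and the other in reverse time. The first example uses the invariant product measures of Lotka--Volterra equations \cite{kerner}. The second imitates the cascade structure of lossless digital filters \cite{vai}, and relies on theorems from \cite{bk} and \cite{fh} that are stated there.

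\section{The model}\label{s:model}
A system is described by a stationary ergodic Markov chain $X(t)$, $t\in\mathbb R$, on a countable state space. One class of packets is \emph{tagged}, and its packets have age zero on entry. We call the system \emph{order-preserving and quasi-reversible} if:
\begin{itemize}
\item the number $N(t)$ of tagged packets inside is a function of $X(t)$ with finite mean $L$, which rises by one at each tagged arrival and falls by one at each delivery;
\item $X(t)$ is independent of the tagged arrivals after $t$, and of the tagged deliveries before $t$;
\item all tagged packets are delivered, in their order of arrival.
\end{itemize}
Arrivals and deliveries then form Poisson processes of a common rate $\lambda$ \cite[Ch.~3]{kelly}. In all derivations we choose the time unit so that $\lambda=1$.

The main instance is a \emph{Kelly network}: a stable open network with independent Poisson sources, a fixed finite route for each class, and FCFS single-server nodes whose exponential service rates do not depend on the class \cite[Ch.~3]{kelly}. Routes may contain cycles and short-circuits, since packets with the same route still cannot pass one another.

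Let $a_i$ and $d_i$ be the arrival and delivery times of tagged packet $i$, and put
\[
A_i=a_i-a_{i-1},\quad D_i=d_i-d_{i-1},\quad S_i=d_i-a_i,\quad
\tilde A_i=A_i-1,\quad\tilde D_i=D_i-1.
\]
We write $P^0,E^0$ for the per-packet (Palm) law, under which these sequences are jointly stationary \cite{bb}, and $P,E$ for the time-stationary law. By Little's law, $\bar S=E^0[S_0]=L$.

Let $\mathcal F_i$ be generated by $(N(a_i-t))_{t\ge0}$, and $\mathcal G_i$ by $(N(d_i+t))_{t\ge0}$. Since order is preserved, these paths tell which packet each of their jumps belongs to. Quasi-reversibility and the strong Markov property of the chain and of its time reversal give
\begin{equation}\label{indep}
A_i\text{ is independent of }\mathcal F_{i-1},\qquad
D_i\text{ is independent of }\mathcal G_i .
\end{equation}
Both variables are exponential with mean 1. Since Poisson arrivals see time averages, with $N=N(0)$ we also have
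\begin{equation}\label{pasta}
P^0(a_i<d_j)=P(N\ge i-j).
\end{equation}

\section{AoI in an order-preserving system}\label{s:bound}
The area decomposition of \cite{kaul} gives $\bar H=E^0[A_0S_0+A_0^2/2]$, that is,
\begin{equation}\label{gap}
\Gamma=1+E^0[\tilde A_0S_0].
\end{equation}
We first check integrability. Let $J=N(a_{-1})$, counting packet $-1$ itself. Packet $-J-1$ has left by time $a_{-1}$, so
\[
S_0\le d_0-a_{-1}\le\sum_{k=0}^{J}D_{-k}\le2(J+1)+W,\qquad
W=\sup_{n\ge0}\sum_{k=0}^{n-1}(D_{-k}-2).
\]
Here $J$ has mean $L+1$ and is independent of $A_0$. The variable $W$ has an exponential tail, being the maximum of a light-tailed random walk with negative drift. Hence $|\tilde A_0|(d_0-a_{-1})$ is integrable.

Define $\theta_k=E^0[\tilde A_0\tilde D_{-k}]$. From $S_i-S_{i-1}=D_i-A_i$ and (\ref{gap}), for $n\ge1$,
\[
\Gamma=\sum_{k=0}^{n-1}\theta_k+E^0[\tilde A_0S_{-n}].
\]
The variable $S_{-n}-(d_{-n}-a_{-1})^+=\min(d_{-n},a_{-1})-a_{-n}$ is $\mathcal F_{-1}$-measurable. The last expectation therefore equals $E^0[\tilde A_0(d_{-n}-a_{-1})^+]$, which tends to zero by dominated convergence. Thus
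\begin{equation}\label{series}
\Gamma=\sum_{k=0}^\infty\theta_k .
\end{equation}

\begin{remark}
Suppose that the sojourn time of a packet is independent of all later tagged interarrival times, as in a tandem of M/M/1 queues. Then only the correlation coefficient $\theta_0$ survives, and $|\Gamma|\le1$. The tandem formula of \cite{kou} gives $\Gamma=1-n\rho^2$ for $n$ nodes of load $\rho$, so its error grows linearly in $n$. The difficulty in general is that later packets may influence earlier ones without overtaking them.
\end{remark}

To bound the series, let $u_k=\binom{2k}{k}4^{-k}$. These are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{k+l=n}u_ku_l=1$ for every $n\ge0$. For $0<z<1$, define
\[
U=\sum_{k\ge0}z^ku_k\tilde A_k\one\{a_{k-1}<d_0\},\qquad
V=\sum_{l\ge0}z^lu_l\tilde D_{-l}\one\{a_{-1}<d_{-l}\}.
\]
In $U$, the $k$th indicator and all preceding terms are $\mathcal F_{k-1}$-measurable. In $V$, the $l$th indicator and all preceding terms are $\mathcal G_{-l}$-measurable. By (\ref{indep}) each sum has orthogonal terms, and by (\ref{pasta}),
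\begin{equation}\label{norms}
E^0[U^2]=E^0[V^2]=\sum_{k\ge0}z^{2k}u_k^2P(N\ge k-1)\le E\sum_{k=0}^{N+1}u_k^2 .
\end{equation}

The key point is that the indicators have no effect on $E^0[UV]$. Fix $k,l\ge0$, and let $\chi$ be the product of the two indicators. It is $\mathcal F_{k-1}$-measurable. If $a_{k-1}<d_{-l}$, then $\chi=1$, because $a_{-1}\le a_{k-1}$ and $d_{-l}\le d_0$. So on $\{\chi=0\}$, packet $-l$ has left by time $a_{k-1}$. It follows that $(1-\chi)\tilde D_{-l}$ is $\mathcal F_{k-1}$-measurable, and hence orthogonal to $\tilde A_k$. Therefore
\[
E^0[\tilde A_k\tilde D_{-l}\chi]=\theta_{k+l},\qquad
E^0[UV]=\sum_{n\ge0}z^n\theta_n .
\]
By (\ref{series}) and Abel's theorem, the last sum tends to $\Gamma$ as $z\uparrow1$. The Cauchy--Schwarz inequality and (\ref{norms}) now give $|\Gamma|\le E\sum_{k\le N+1}u_k^2$.

Finally, $u_0^2+u_1^2=5/4$ and $u_k^2\le1/(\pi k)$, so $\sum_{k\le N+1}u_k^2\le\frac54+\frac1\pi\ln(1+N)$. Jensen's inequality completes the proof of the following.

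\begin{theorem}\label{t1}
Every order-preserving quasi-reversible system satisfies
\[
\lambda|\bar H-\bar S|\le E\sum_{k=0}^{N+1}\binom{2k}{k}^216^{-k}
\le\frac54+\frac1\pi\ln(1+\lambda\bar S).
\]
\end{theorem}

In a Kelly network, $\bar S=\sum_j1/(\mu_j-\lambda_j)$. The sum is over the visits of the tagged route, and $\mu_j,\lambda_j$ are the service rate and total arrival rate of the visited node. For instance, if at most $10^4$ tagged packets are in transit on average, this sum gives the AoI to within $4.2$ mean interarrival times, in any topology.

\section{Examples}\label{s:ex}
Constants in $O(\cdot)$ are absolute. So is $C$, whose value may change from line to line.

\subsection{Queues that attain the bound}
Fix a sign $\sigma=\pm1$. Our queue collects packets during a frame and releases them in order during the next frame, with new spacings. We first construct the rule that changes the spacings.

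\paragraph{A coupling on the simplex.}
For $x,y\in\mathbb R^m$, put $Q(x,y)=\sum_{j,l}\sgn(j-l)x_jy_l$. We claim that two uniform points $x,y$ of the simplex $\{x\ge0:\sum_jx_j=1\}$ can be coupled so that
\begin{equation}\label{coupling}
E[Q(x,y)]=\frac{2\sigma\ln m}{\pi m}+O(1/m).
\end{equation}
For $m\le4$ take $x=y$. Otherwise let $B_{jl}=\frac{\pi}{2m}\cot\frac{\pi(j-l)}m$ for $j\ne l$, and $B_{jj}=0$. Start the Lotka--Volterra equations
\[
\dot\xi_j=\xi_j(B\xi)_j,\qquad j=1,\dots,m,
\]
from independent exponential variables of mean 1. The matrix $B$ is antisymmetric with zero row sums. Hence the flow preserves positivity and $Z=\sum_j\xi_j$, exists for all real times, and has zero divergence. It therefore preserves the density $e^{-Z}$. In particular, $x=\xi(0)/Z$ and $y=\xi(-\sigma)/Z$ are both uniform on the simplex.

For $1\le k<m$, let $f_k=m^{-1/2}\sum_je^{-2\pi\ii jk/m}\xi_j$. At every time, $\|f_k\|_2=1$ and $\|f_k\|_4=O(1)$. With $\eta_j=\xi_j-1$, the equations read $\dot\eta_j=(B\eta)_j+\eta_j(B\eta)_j$. The identity $\sum_{d=1}^{m-1}\cot\frac{\pi d}m\sin\frac{2\pi kd}m=m-2k$ gives
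\[
\dot f_k=-\ii\phi_kf_k+R_k,\qquad\phi_k=\frac\pi2-\frac{\pi k}m,
\]
where
\[
R_k=m^{-1/2}\sum_{j<l}\big(e^{-2\pi\ii jk/m}-e^{-2\pi\ii lk/m}\big)B_{jl}\,\eta_j\eta_l .
\]
At each fixed time the products $\eta_j\eta_l$, $j<l$, are orthonormal. Thus
\[
E|R_k|^2\le\frac{\pi^2}{2m^2}\sum_{d=1}^{m-1}\frac{\sin^2(\pi kd/m)}{\sin^2(\pi d/m)}
=\frac{\pi^2k(m-k)}{2m^2}.
\]
Integrating the equation for $f_k$ over one time unit, we obtain
\begin{equation}\label{mode}
E\big[\overline{f_k(0)}f_k(-\sigma)\big]=e^{\ii\sigma\phi_k}+O\big(\sqrt{k(m-k)}/m\big).
\end{equation}

Let $Q'$ be the bilinear form with entries $\sgn(j-l)-2(j-l)/m$. Then $E[Q'(x,y)]=E[Q(x,y)]$, because $x$ and $y$ have the same law and sum to 1. The matrix of $Q'$ is circulant, with eigenvalues $0$ and $-\ii\cot(\pi k/m)$. Taking real parts in Parseval's identity and using (\ref{mode}),
\[
E[Q'(\xi(0),\xi(-\sigma))]
=\sigma\sum_{k=1}^{m-1}\frac{\cos^2(\pi k/m)}{\sin(\pi k/m)}
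+O\Big(\sum_{k\le m/2}\sqrt{\frac mk}\Big)
=\frac{2\sigma}\pi m\ln m+O(m).
\]
The same expansion shows that $\|Q'(\xi(0),\xi(-\sigma))\|_2=O(m\ln m)$. Since $Z$ is a gamma variable, $\|m^2/Z^2-1\|_2=O(m^{-1/2})$. Inserting the factor $m^2/Z^2$ therefore changes the expectation by $O(\sqrt m\ln m)$. This proves (\ref{coupling}).

\paragraph{The queue.}
Given $L\ge3$, put $L_0=L-1$, $M=\lceil L_0^2\rceil$ and $p=L_0/M$. A binary word of length $M$ with $n$ ones is described by the numbers $g_1,\dots,g_m$ of zeros before, between and after its ones, where $m=n+1$. Take $(x,y)$ as in (\ref{coupling}). Given $(x,y)$, draw $g$ and $g'$ independently from the multinomial laws with $M-n$ trials and probability vectors $x$ and $y$. Each of $g,g'$ then describes a uniform word with $n$ ones. To \emph{scramble} a word $g$ means to replace it by a sample from the conditional law of $g'$ given $g$. This preserves both the number of ones and the Bernoulli($p$) product law.

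The queue has a shift register of $M$ bits, a counter modulo $M$, and a Poisson timer of rate $1/p-1$. A \emph{tick} is an arrival, which shifts in a 1, or a timer event, which shifts in a 0. When a 1 is shifted out, the oldest stored packet moves to a final FCFS exponential server of rate 2. After every $M$th tick the register is scrambled. Packets stay in order. The chain is ergodic, since the empty state with counter zero is accessible from every state.

To verify quasi-reversibility, note that successive scrambled words are independent Bernoulli words, independent of the tick times. The register holds the unsent part of one of them and the received part of the next input word. Given the counter, both parts are independent of the bits already sent. Those bits, read backwards, are i.i.d.\ Bernoulli whatever the counter shows. Hence the register and counter are independent of the past input to the final server, which is Poisson of rate 1. The queue length and past departures of that server are functions of this input and its own service times. They are independent of each other by Burke's theorem. So the whole state is independent of past deliveries, and it is plainly independent of future arrivals.

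\paragraph{Its age.}
Consider a frame of $M$ ticks containing $n$ arrivals. Its $j$th packet is stored for $M+h_j$ ticks, where $h_j=\sum_{l\le j}(g'_l-g_l)$. We have $E[h_j\mid n]=0$ and $h_m=0$. The storage time $S^*_0$ thus has mean $pM=L_0$. The final server adds a delay of mean 1, so $\bar S=L$.

The interarrival time before the $j$th packet lasts $1+g_j$ ticks. For $j=1$ one must add a number of ticks from earlier frames, which is independent of this frame. Intervals between ticks are independent with mean $p$, and $A_0$ and $S_0^*$ occupy disjoint intervals. A frame contains $L_0$ packets on average, so
\[
E^0[\tilde A_0S^*_0]=\frac{p^2}{L_0}E\sum_{j=1}^mg_jh_j
=\frac{L_0}{2M^2}E\Big[Q(g,g')+\sum_jg_j(g'_j-g_j)\Big].
\]
Conditionally on $n$, we have $E[Q(g,g')]=(M-n)^2E[Q(x,y)]$ and
\[
0\le E\sum_jg_jg'_j\le E\sum_jg_j^2=O(M^2/m).
\]
By (\ref{coupling}),
\[
E^0[\tilde A_0S^*_0]
=E\Big[\frac{L_0}{n+1}\Big(\frac\sigma\pi\Big(1-\frac nM\Big)^2\ln(n+1)+O(1)\Big)\Big]
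=\frac\sigma\pi\ln L+O(1).
\]
The last step holds because the integrand is $O(L_0)$ and the binomial variable $n$ satisfies $P(|n-L_0|>L_0^{2/3})\le2\exp(-L_0^{1/3}/3)$. The delay at the final server has variance 1, so it changes (\ref{gap}) by at most 1. We have proved:

\begin{theorem}\label{t2}
For every $L\ge3$ and each $\sigma=\pm1$, there is a single-class order-preserving quasi-reversible queue with $\lambda\bar S=L$ and
\[
\lambda(\bar H-\bar S)=\frac\sigma\pi\ln L+O(1).
\]
\end{theorem}

\subsection{M/M/1 networks with forward short-circuits}
The preceding queue holds packets back on purpose. We now obtain a logarithmic gap with work-conserving servers of constant rate. Two published results are needed.
\begin{itemize}
\item[(a)] Consider a stationary tandem of $n$ M/M/1 queues with arrival rate $\Lambda$ and service rates $2\Lambda$, and put $\tau=n/\Lambda$. Label the packets consecutively. Let $I(t)$ and $I'(t)$ be the labels of the last packets to have entered and left by time $t$. Then
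\[
\|I'(t+\tau)-I(t-\tau)-n\|_2\le Cn^{1/3}.
\]
This is \cite[Corollary~2.3 and (2.4)]{bk} for the zero range process of density 1, after a change of time unit.
\item[(b)] Two M/M/1 queues of load $\rho<1$, with the same arrival process and independent service times, are both empty with stationary probability $(1-\rho)^{3/2}$ \cite{fh}; see also \cite{nt}.
\end{itemize}

\paragraph{The network.}
Let $s\in\{1,3\}$ and let $K$ be a large integer. Put
\[
p=K^{-3},\quad q=1-p,\quad\Lambda=1/p,\quad m=K^{10\kappa},\quad T=K^{21\kappa},
\]
where the integer constant $\kappa$ is chosen below. We write $F\approx F'$ if $\|F-F'\|_2\le K^CT^{1/3}$ under the time-stationary law, with $C$ independent of $\kappa$.

A \emph{stage of length $\tau$} carries the tagged class $\alpha$, of rate $\lambda_\alpha=1$, and a cross class $\beta$, of rate $\lambda_\beta=\Lambda-1$. Both pass through $\Lambda\tau$ nodes of rate $2\Lambda$. Class $\alpha$ then passes through a private line of $n'$ nodes of rate $1+n'/(2\tau)$, which $\beta$ skips. The mean delay of $\alpha$ in the stage is $3\tau$, whatever $n'$ is.

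The tagged route begins with one private node of rate $1+1/m$. Sections $k=1,\dots,K$ follow. Section $k$ consists of $n_k=\lfloor s/(2kp)\rfloor$ stages of length $kT$, all traversed by one cross class $\beta_k$ that visits no other section. The network is feed-forward, so the two inputs of every stage are independent Poisson processes. The mean tagged delay after the first node is $\Delta=3T\sum_kkn_k\le5K^4T$, and $L=m+\Delta$.

\paragraph{One stage.}
Label the packets of each class consecutively. Label 0 goes to the last packet that enters its first stage by time 0. Let $I_c,I'_c$ be the class-$c$ label processes at the two ends of a shared tandem, and let $I,I'$ be their sums over the two classes.

Given the unmarked arrivals and departures, the classes of the packets are i.i.d. Up to sign, $I'_c(t+\tau)-I_c(t)$ counts the class-$c$ packets among $|I'(t+\tau)-I(t)|$ consecutive ones. By (a), the latter number has mean $O(\sqrt{\Lambda\tau})$. The binomial variance and (a) therefore give
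\begin{equation}\label{shared}
I'_c(t+\tau)-I_c(t)\approx\frac{\lambda_c}\Lambda\big(I'(t+\tau)-I(t)\big)
\approx\frac{\lambda_c}\Lambda\big(I(t-\tau)-I(t)+\Lambda\tau\big).
\end{equation}

For the private line, consider the output label at time $t+2\tau$ minus the input label at time $t$. By Campbell's formula its mean absolute value equals the mean absolute deviation of the Erlang sojourn time, which is at most $2\tau/\sqrt{n'}$. It is also bounded in $L^4$ uniformly in $n'$, being dominated by a Poisson count plus the negative binomial content of the line. We fix $n'$ so large that its $L^2$ norm is at most 1.

At any point of the route, let $x_c(t)$ be the class-$c$ label process minus its mean, divided by $\sqrt{\lambda_c}$. We evaluate it at time $t$ plus the mean tagged delay from the first stage to that point. Let $w$ be the shift $(wf)(t)=f(t-\tau)$, and $v=(\sqrt p,\sqrt q)^\top$. By (\ref{shared}) and the estimate for the private line, a stage acts on $x=(x_\alpha,x_\beta)^\top$ as
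\[
x^{\rm out}\approx G(w)x,\qquad
G(w)=\begin{pmatrix}1&0\\0&w^{-2}\end{pmatrix}\big(\mathrm{Id}+(w-1)vv^\top\big).
\]
For complex $w$ with $|w|=1$, this matrix is unitary.

In section $k$ we have $w=z^k$, where $z$ is the shift by $T$. Extend each stage matrix by the identity on the other cross classes. Every product of consecutive stage matrices is then a Laurent polynomial in $z$ of degree at most $3K^4$. By unitarity, its coefficients are bounded by 1. There are at most $K^C$ stages, so the errors accumulate by a factor of at most $K^C$. At the exit of the network we get
\begin{equation}\label{filter}
x^{\rm out}_\alpha(0)\approx\sum_j\vartheta_jx_\alpha(-jT)+\Xi,\qquad
\Theta(z)=\sum_j\vartheta_jz^j=\prod_{k=1}^K\big[G(z^k)^{n_k}\big]_{11}.
\end{equation}
Here $x_\alpha$ refers to the entry of the first stage. The variable $\Xi$ is a centered function of the external cross traffic, with $\|\Xi\|_2\le K^C\sqrt T$. Also $\Theta(1)=1$, and $|\Theta|\le1$ on the unit circle.

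\paragraph{The transfer function.}
Direct multiplication gives
\[
G(w)=\mathrm{Id}+(1-w^{-1})
\begin{pmatrix}pw&\sqrt{pq}\,w\\ \sqrt{pq}\,w^{-1}&-1-pw^{-1}\end{pmatrix}.
\]
For $|w|=1$, the vector $u=(1,\sqrt p\,w^{-1})^\top$ therefore satisfies $Gu=e^{p(w-1/w)}u+O(p^{3/2})$. By unitarity,
\[
[G^n]_{11}=e^{np(w-1/w)}+O(\sqrt p+np^{3/2}).
\]
Multiplying over the sections, we find
\[
\Theta(e^{\ii\omega})=e^{\ii s\psi(\omega)}+O(K^{-1/2}),\qquad
\psi(\omega)=\sum_{k=1}^K\frac{\sin k\omega}k .
\]
Since the coefficients $\vartheta_j$ are real,
\[
\sum_{j>0}\vartheta_j-\sum_{j<0}\vartheta_j
=\frac1\pi\int_0^\pi\operatorname{Im}\Theta(e^{\ii\omega})\cot\frac\omega2\,d\omega .
\]
The range $\omega\le K^{-4}$ contributes $O(1)$, because Bernstein's inequality gives $|\operatorname{Im}\Theta(e^{\ii\omega})|\le3K^4\omega$. On the remaining range, replacing $\Theta$ by $e^{\ii s\psi}$ costs $O(K^{-1/2}\ln K)$. For $\omega\le1/K$ we use $|\psi|\le K\omega$. For $\omega\ge1/K$ we use $\psi=(\pi-\omega)/2+O(1/(K\omega))$. The right side is thus $\frac2\pi\sin(s\pi/2)\ln K+O(1)$. As $\Theta(1)=1$ and $|\vartheta_0|\le1$,
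\begin{equation}\label{partial}
\sum_{j>0}\vartheta_j=\frac1\pi\sin\frac{s\pi}2\,\ln K+O(1).
\end{equation}

\paragraph{From labels to sojourn times.}
Let $t_i$ be the points of a unit-rate Poisson process, labelled consecutively in any random way, with label process $I$. For fixed $t$ and any random integer $i$,
\begin{equation}\label{invert}
\|t_i-t-(i-I(t))\|_2\le C\,\big\|1+|i-I(t)|\big\|_2^{2/3}.
\end{equation}
Indeed, $\sup_l|t_{I(t)+l}-t-l|/(1+|l|)^{2/3}$ lies in $L^{12}$, as one sees by summing twelfth moments over $l\in\mathbb Z$. H\"older's inequality then gives (\ref{invert}).

Let $b_i$ be the time at which tagged packet $i$ leaves the first node. Put
\[
S'_i=b_i-a_i,\qquad S''_i=d_i-b_i,\qquad
\ell_i=\sum_j\vartheta_j(b_{i-jT}-b_i+jT).
\]
Let $\nu$ be the number of $b_i$ in $(0,1]$, and let $i$ be any random index in $\{0,\dots,\nu\}$. By Little's law, the exit label at time $\Delta$ has mean zero, so it equals $x_\alpha^{\rm out}(0)$. Applying (\ref{invert}) to the Poisson processes $(d_l)$ and $(b_l)$ gives
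\[
d_i-\Delta\approx-x^{\rm out}_\alpha(0),\qquad
b_{i-jT}+jT\approx-x_\alpha(-jT)\quad(|j|\le3K^4).
\]
In particular $b_i\approx0$. Substituting in (\ref{filter}) and choosing the worst index $i$, we conclude that
\begin{equation}\label{err}
e^*:=\max_{0\le i\le\nu}|S''_i-\Delta-\ell_i+\Xi|\approx0 .
\end{equation}

\paragraph{The first node.}
The error in (\ref{err}) is large, but the heavily loaded first node makes it almost uncorrelated with $A_0$. Let $Y_0=E^0[\tilde A_0\mid(b_l-b_0)_l]$, and let $Y_i$ be the same function of $(b_{i+l}-b_i)_l$.

By reversibility, $Y_0$ is distributed as the conditional mean of a centered interdeparture time of this node, given its arrival process. An interdeparture time is an independent service time plus an idle time. The idle time is at most the corresponding interarrival time, and it vanishes unless the packet finds the node empty. Take two copies of the node that are independent given the arrivals. By (b), the fact that Poisson arrivals see time averages, and H\"older's inequality with $\varepsilon=0.01$,
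\[
E^0[Y_0^2]\le E^0\big[A_0^2\one\{\text{packet 0 finds both copies empty}\}\big]
\le Cm^{-3(1-\varepsilon)/2}.
\]
Let $\nu'$ count the $b_l$ within distance 1 of $b_0$. Each moment of $\nu'$ and of $Y_0$ is bounded uniformly in $m$. Campbell's formula and H\"older's inequality give
\[
E\Big(\sum_{i=1}^\nu|Y_i|\Big)^2\le E^0[\nu'Y_0^2]
\le C\big(E^0[Y_0^2]\big)^{1-\varepsilon}\le Cm^{-1.44}.
\]

Given the output of the first node, its input is independent of the rest of the network. Moreover, $\Xi$ is centered and independent of that output. Hence
\[
E^0[\tilde A_0(S''_0-\ell_0)]=E^0[Y_0(S''_0-\Delta-\ell_0)]
=E\sum_{i=1}^\nu Y_i(S''_i-\Delta-\ell_i+\Xi).
\]
By (\ref{err}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
\big|E^0[\tilde A_0(S''_0-\ell_0)]\big|\le K^CT^{1/3}m^{-0.72}=K^{C-\kappa/5}.
\end{equation}

It remains to evaluate the contribution of $\ell_0$. Put $c_l=E^0[\tilde A_0S'_l]$, so that $c_l=0$ for $l<0$. By Lindley's recursion, $S'_l$ is nonincreasing in $A_0$, and therefore $c_l\le0$. The difference $b_l-b_{l-1}$ is a service time plus $(A_l-S'_{l-1})^+$, so it is nondecreasing in $A_0$. This gives $c_l-c_{l-1}\ge-\one\{l=0\}$, whence
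\[
-1\le c_0\le c_1\le\dots\le0 .
\]
By stationarity and Bessel's inequality, $\sum_lc_l^2\le\operatorname{Var}(S'_0)=m^2$. Thus $|c_l|\le m/\sqrt T=K^{-\kappa/2}$ for $l\ge T$.

Since $E^0[\tilde A_0(b_l-b_0)]=c_l-c_0-\one\{l<0\}$, equations (\ref{gap}) and (\ref{small}) yield
\begin{align*}
\Gamma&=1+c_0+\sum_j\vartheta_j\big(c_{-jT}-c_0-\one\{j>0\}\big)+O(K^{C-\kappa/5})\\
&=1+\vartheta_0c_0-\sum_{j>0}\vartheta_j+O(K^{C-\kappa/5}).
\end{align*}
Fix $\kappa>5C$. By (\ref{partial}), $\Gamma=-\frac1\pi\ln K+O(1)$ for $s=1$, and $\Gamma=\frac1\pi\ln K+O(1)$ for $s=3$. Since $K\le L\le6K^{4+21\kappa}$, we have proved:

\begin{theorem}\label{t3}
There is an absolute constant $c>0$ with the following property. For each $\sigma=\pm1$ there are feed-forward Kelly networks of constant-rate FCFS nodes, with forward short-circuits and arbitrarily large $L=\lambda\bar S$, in which
\[
\sigma\lambda(\bar H-\bar S)\ge c\ln L .
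\]
\end{theorem}

\section{Conclusions and open issues}
Quasi-reversibility and in-order delivery place the average AoI within $\frac1\pi\ln L+O(1)$ mean interarrival times of the mean delay as $L\to\infty$, and this is optimal on both sides. In particular, these properties make the delay a lower bound on the age, and the peak age an upper bound, only up to a logarithmic term. The term is needed already for M/M/1 networks when the ban on forward short-circuits in \cite{kou} is lifted.

For constant-rate Kelly networks, Theorems~\ref{t1} and~\ref{t3} give the order of the largest gap but not its coefficient. We do not know whether such networks can reach $1/\pi$. The best additive constant in (\ref{main}) is also open.

\end{document}
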